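# The Least Number of Pieces in the Convex and Concave Envelopes of Multilinear Functions over a Unit Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali (1997) showed that the elementary symmetric polynomial of degree $m$ in $n$ variables has, over the unit hypercube, a convex envelope with $n-m+2$ affine pieces and a concave envelope with $n!/(m-1)!$ pieces. We ask how short two such formulae can be simultaneously, for multilinear functions in which every variable occurs in a nonlinear term. For degree at most $m$, the product of the two numbers of pieces is at least $2^{4n/2^m}$, and the logarithm of their least possible sum is $\Theta(n/2^m+\log n)$, uniformly for $2\le m\le n$. Among bilinear functions whose convex envelope has at most $2^r$ pieces, where $\log n\le r\le n/2$, the shortest concave envelope has $(n/r)^{\Theta(n)}$ pieces. Finally, for fixed $m$, the best choice of nonzero coefficients on the terms of the elementary symmetric polynomial reduces the total number of pieces to $2^{\Theta(n)}$.

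*Keywords and phrases.* Convex envelopes, concave envelopes, multilinear functions, number of facets.

## 1. Introduction

The tightest convex relaxation of an equation $z=\phi(x)$ over a box places $z$ between the convex and concave envelopes of $\phi$. For multilinear $\phi$, both envelopes are polyhedral (Rikun, 1997, and Sherali, 1997). Their pieces have been listed for monomials (Crama, 1993), for edge-concave functions of few variables (Meyer and Floudas, 2005), and for classes of supermodular and symmetric functions (Tawarmalani, Richard, and Xiong, 2013, and Xu, Adams, and Gupte, 2020). Gupte et al. (2020) give extended formulations for certain bilinear functions. These results concern particular families. Among extremal questions, the *largest* number of facets of a 0/1 polytope has received much attention (see Castillo and Ferroni, 2026). We study the *least* number of pieces in the two envelopes, for which we know of no earlier exponential bound covering all functions of a given degree.

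Let $N=\{1,\dots,n\}$ and $H=[0,1]^n$, and consider

$$\phi(x)=\sum_{J\subseteq N}\alpha_J\prod_{j\in J}x_j. \tag{1}$$

We call $\phi$ *fully nonlinear* if every variable occurs in a nonzero term of degree at least two. Variables that occur only linearly do not affect the counts below. Let $K^-(\phi)$ and $K^+(\phi)$ be the numbers of affine pieces of the convex and concave envelopes over $H$. For nonaffine $\phi$, their sum $K(\phi)$ is the number of nonvertical facets of the convex hull of the graph. All our counts refer to this original space, without auxiliary variables. Logarithms have base two.

Sherali (1997) determined both envelopes of the *combinatorial multilinear function* $\phi^m$, the sum of all products of $m$ distinct variables. His Theorems 3 and 4 give

$$K^-(\phi^m)=n-m+2,\qquad K^+(\phi^m)=\frac{n!}{(m-1)!}. \tag{2}$$

The disparity in (2) raises three questions.

First, can another function of the same degree have two short envelopes? Let $\kappa(n,m)$ be the minimum of $K(\phi)$ over fully nonlinear functions of degree at most $m$. We prove that, for an absolute constant $C$ and all $2\le m\le n$,

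$$\max\big\{n+1,\ 2^{1+2n/2^m}\big\}\ \le\ \kappa(n,m)\ \le\ Cn(\log n)^3\,2^{16n/2^m}. \tag{3}$$

Thus every fully nonlinear function of bounded degree has exponentially many pieces. A polynomial number is attainable exactly when $m\ge\log n-\log\log n-O(1)$.

Second, does a short convex envelope force a superexponential concave one? We show that it does for fully nonlinear bilinear functions, which satisfy $K^+\ge (n/(12\log K^-))^{n/2}$. A similar bound holds for functions of degree $m$ that contain all terms of $\phi^m$.

Third, is the factorial in (2) caused by the mere presence of all these terms? It is not. We give nonzero integer coefficients on exactly the terms of $\phi^m$ for which $K=2^{O(mn)}$. For $m=2$, we obtain $K\le 8^{n+O(\sqrt n)}$.

Section 2 relates the pieces of one envelope to those of the other, and Section 3 derives the lower bounds from this relation. Section 4 constructs the functions that give the upper bound in (3). Section 5 changes the coefficients of $\phi^m$. Section 6 shows that the exponential lower bound fails over generalized upper bounding (GUB) constraints, and lists some open questions.

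## 2. Preliminary results and a relation between the two envelopes

It is convenient to define pieces over an arbitrary finite set.

**Definition 1.** Let $V$ be a finite subset of a Euclidean space, and let $f:V\to\mathbb R$. The *contact set* of an affine function $\ell\le f$ is $\{v\in V:\ell(v)=f(v)\}$. If this set *spans*, meaning that it has the same affine hull as $V$, then $\ell$ is a *lower piece* and its contact set is a *lower cell*. *Upper pieces* and *upper cells* are defined by reversing the inequality. We write $K^-(f)$ and $K^+(f)$ for the numbers of lower and upper cells.

By Sherali (1997, Theorem 2), the pieces of the convex envelope of (1) are the lower pieces of its restriction to $\{0,1\}^n$, so the two uses of $K^\pm$ agree. We identify a face of $H$ with its vertex set. The following facts about regular subdivisions are standard (see De Loera, Rambau, and Santos, 2010), and hold equally for upper cells.

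**Lemma 1.**

(a) *Every contact set lies in a lower cell, and the convex hulls of the lower cells cover $\operatorname{conv}V$.*

(b) *If $F$ is a face of $H$, every lower cell of $\phi|_F$ lies in a lower cell of $\phi$.*

(c) *The lower cells of $f_1(x)+f_2(y)$ on $V_1\times V_2$ are the products of lower cells of $f_1$ and $f_2$.*

(d) *For all sufficiently small $\varepsilon>0$, every lower cell of $f+\varepsilon g$ is a lower cell of $g|_A$ for some lower cell $A$ of $f$.*

*Proof.* The affine minorants of $f$, viewed on the affine hull of $V$, form a pointed polyhedron whose vertices are the lower pieces. Each nonempty face contains a vertex. Moreover, if a vertex $\ell$ maximizes $\ell(x)$ for a given $x\in\operatorname{conv}V$, duality places $x$ in the convex hull of its contact set. This gives (a).

For (b), extend the piece affinely, subtract a large multiple of a nonnegative affine function on $H$ that vanishes exactly on $F$, and apply (a). For (c), a nonempty contact set is a product of two contact sets, and spans exactly when both factors do.

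For (d), let $f_E,g_E$ be the affine interpolants on an affine basis $E\subseteq V$. Choose $\varepsilon$ so that, for every $E$, we have $\varepsilon|g-g_E|<|f-f_E|$ wherever the right side is nonzero on $V$. If $E$ lies in a lower cell of $f+\varepsilon g$, then $(f-f_E)+\varepsilon(g-g_E)\ge0$. Hence $f\ge f_E$, and $g\ge g_E$ on the lower cell $A=\{f=f_E\}$. The given cell is the part of $A$ where $g=g_E$. □

Write $\partial_i\phi$ for the partial derivative in $x_i$. Suppose that $y$ lies in the cell of a lower piece with slope vector $p$. Comparing $y$ with its neighbor in direction $i$ gives

$$p_i\le\partial_i\phi(y)\ \text{ if }y_i=0,\qquad p_i\ge\partial_i\phi(y)\ \text{ if }y_i=1. \tag{4}$$

The inequalities are reversed for upper pieces. The next observation links the two envelopes.

**Lemma 2.** *Let $A$ be a lower cell and $B$ an upper cell of $\phi$, whose pieces $\ell,u$ have slope vectors $p,q$. If $A\cap B\neq\emptyset$, then $A\cap B$ is a face of $H$ on which $\phi$ is affine. Its free variables are those with $p_i=q_i$.*

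*Proof.* At binary points, $u-\ell=(u-\phi)+(\phi-\ell)$ is nonnegative and vanishes exactly on $A\cap B$. The minimizers of an affine function over $H$ form the face whose free variables have zero slope. On the vertices of this face $\phi=\ell$, and multilinearity extends the equality to the whole face. □

## 3. Lower bounds on the numbers of pieces

Call $i$ and $j$ *adjacent* if some nonzero term of $\phi$ contains both, that is, if $\partial_i\partial_j\phi$ is not the zero polynomial. We will find, at a typical vertex of $H$, two cells whose intersection is small. They are obtained by adding one variable at a time, as in the sequential lifting of Padberg (1973).

**Theorem 1.** *If $\phi$ is fully nonlinear and has degree at most $m$, then*

$$K^-(\phi)K^+(\phi)\ge2^{4n/2^m}\qquad\text{and}\qquad K(\phi)\ge n+1. \tag{5}$$

*Proof.* For the first inequality, Lemma 1(c) allows us to assume that the adjacency graph is connected, with $n\ge2$. Call an ordering of the variables *admissible* if every variable but the first has an earlier neighbor. Fix such an ordering. For each $i$ other than the first, let $j(i)$ be its earliest neighbor. For a vertex $v$, let $Z(v)$ count the variables $i$ for which $\partial_i\partial_{j(i)}\phi(v)\ne0$.

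Let $F_t$ be the face through $v$ in which the first $t$ variables are free. By Lemma 1(b), there are chains

$$\{v\}=A_0\subseteq\dots\subseteq A_n,\qquad \{v\}=B_0\subseteq\dots\subseteq B_n,$$

where $A_t$ is a lower cell and $B_t$ an upper cell of $\phi|_{F_t}$. Since $A_1=B_1=F_1$, the first variable is free in $A_n\cap B_n$.

We claim that each $i$ counted by $Z(v)$ is fixed in $A_n\cap B_n$. Let $j=j(i)$ have position $t$, and let $v'$ be $v$ with coordinate $j$ flipped. The numbers $\beta=\partial_i\phi(v)$ and $\beta'=\partial_i\phi(v')$ differ. The polynomial $\partial_i\phi$ involves no variable preceding $j$, so on $F_t$ it depends only on $x_j$. Both $A_t$ and $B_t$ span $F_t$, and therefore $\partial_i\phi$ takes both values $\beta,\beta'$ on each of them. Also, $x_i=v_i$ throughout $F_t$. If $v_i=0$, then (4) shows that the slopes $p,q$ belonging to $A_n,B_n$ satisfy

$$p_i\le\min\{\beta,\beta'\}<\max\{\beta,\beta'\}\le q_i.$$

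If $v_i=1$, the roles of $p_i$ and $q_i$ are exchanged. Lemma 2 now gives the claim.

Interchanging the first two variables, say 1 and 2, gives another admissible ordering. Let $Z'$ be its counting function, and let $\xi(v)$ be the indicator of $\partial_1\partial_2\phi(v)\ne0$. When $\xi(v)=1$, the two orderings produce different pairs of cells, since $x_1$ is free in one intersection and fixed in the other. Summing over all pairs of a lower and an upper cell that contain $v$, we thus have

$$\sum_{(A,B):\,v\in A\cap B}2^{\operatorname{codim}(A\cap B)}\ \ge\ 2^{\xi(v)+(Z(v)+Z'(v))/2}. \tag{6}$$

Now choose $v$ uniformly at random. Each intersecting pair contributes exactly one to the expectation of the left side, which is therefore at most $K^-K^+$.

A nonzero multilinear polynomial of degree at most $m-2$ is nonzero at $v$ with probability at least $2^{2-m}$. Indeed, a term of highest degree survives every fixing of the variables outside it (see Nisan and Szegedy, 1994). The exponent on the right of (6) thus has expectation at least $n2^{2-m}$. Jensen's inequality proves the first part of (5).

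For the second part, connectedness is not assumed. Suppose that $K\le n$. Then some $z\ne0$ is orthogonal to all differences of slope vectors of pieces. Let $I$ be its support, and let $v$ be any vertex with $v_i=0$ where $z_i>0$ and $v_i=1$ where $z_i<0$. Given $j\in N$, choose a lower and an upper cell containing the edge at $v$ in direction $j$. By (4), every product $z_i(q_i-p_i)$ is nonnegative. Their sum is zero, so $p_i=q_i$ on $I$.

By Lemma 2, $\phi$ is affine on the face through $v$ with free variables $I\cup\{j\}$. Every face with these free variables contains such a $v$. Hence $\partial_i\partial_j\phi\equiv0$ for all $i\in I$ and all $j$, contradicting full nonlinearity. □

**Corollary 1.** *A fully nonlinear bilinear function satisfies $K^-K^+\ge2^n$, with equality if and only if its adjacency graph is a perfect matching.*

*Proof.* For a connected bilinear function, $Z(v)=n-1$ at every vertex, and an admissible ordering can begin with any variable. Each edge of $H$ is then the intersection of a pair of cells, so $K^-K^+\ge n2^{n-1}$. This exceeds $2^n$ when $n\ge3$, while a single product has $K^-=K^+=2$. Apply Lemma 1(c) to the components. □

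When one envelope is very short, Lemma 2 gives more through a volume estimate. Let $d(\phi)$ be the largest dimension of a face of $H$ on which $\phi$ is affine.

**Theorem 2.** *Every multilinear function satisfies*

$$K^+\ \ge\ \left(\frac{n}{6\,\big(d(\phi)+\log K^-\big)}\right)^{n/2}, \tag{7}$$

*and the same inequality holds with $K^-$ and $K^+$ interchanged.*

*Proof.* Every vertex lies in a lower cell. By Lemma 2, an upper cell $B$ therefore has at most $2^{d(\phi)}K^-$ points.

Polytopes with few vertices have small volume (Bárány and Füredi, 1988, and Carl and Pajor, 1988). We recall an argument giving an explicit constant. Let $G$ be a standard Gaussian vector, and let $b_n$ be the volume of the Euclidean unit ball. Urysohn's inequality (see Pisier, 1989) states that a convex body $P$ satisfies

$$\big(\operatorname{vol}P/b_n\big)^{1/n}\le \mathbb E\max_{x\in P}\langle G,x\rangle\big/\mathbb E\|G\|.$$

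Move the center of $H$ to the origin and take $P=\operatorname{conv}B$. Each vertex has norm $\sqrt n/2$, so the expected maximum is at most $\sqrt{(n/2)\ln|B|}$. Using $\mathbb E\|G\|\ge n/\sqrt{n+1}$ and $b_n\le(2\pi e/n)^{n/2}/\sqrt{\pi n}$, we get

$$\operatorname{vol}P\le\frac{(1+1/n)^{n/2}}{\sqrt{\pi n}}\left(\frac{\pi e\ln|B|}{n}\right)^{n/2}\le\left(\frac{6\log|B|}{n}\right)^{n/2}.$$

These polytopes cover $H$, which has volume one. This proves (7). Replacing $\phi$ by $-\phi$ gives the other inequality. □

**Corollary 2.** *A fully nonlinear bilinear function satisfies*

$$K^+\ge\left(\frac{n}{12\log K^-}\right)^{n/2}. \tag{8}$$

*For $\log n\le r\le n/2$, the minimum of $\log K^+$ over such functions with $K^-\le2^r$ is $\Theta(n\log(n/r))$.*

*Proof.* Let $I$ be the set of free variables of a face on which $\phi$ is affine. No two members of $I$ are adjacent. The restrictions of $\phi$ to the faces $x_I=v$, for $v\in\{0,1\}^I$, differ by affine functions, and so they have the same lower cells. Fix one such cell $P$. For each $v$, choose a lower cell of $\phi$ containing $P\times\{v\}$, with slope vector $p(v)$.

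For $i\in I$, the function $\partial_i\phi$ is a nonconstant affine function of the variables outside $I$. It is therefore nonconstant on $P$. By (4), $p_i(v)\le\min_P\partial_i\phi$ when $v_i=0$, and $p_i(v)\ge\max_P\partial_i\phi$ when $v_i=1$. Thus $p(v)$ determines $v$. It follows that $d(\phi)\le\log K^-$, and (7) gives (8).

Put $\lambda=n/r\ge2$. If $\lambda\ge144$, then (8) gives $\log K^+\ge(n/4)\log\lambda$. Otherwise, Corollary 1 gives $\log K^+\ge n/2\ge(n/15)\log\lambda$.

For the upper bound, let $b=\lceil4\lambda^2\rceil$. If $b>n$, take $\phi^2$, for which $K^-=n\le2^r$ and $K^+\le b^n$. Otherwise, partition $N$ into sets of sizes between $b$ and $2b$, and add together copies of $\phi^2$ on these sets. By (2) and Lemma 1(c),

$$\log K^-\le (n/b)\log(2b)\le 2n/\sqrt b\le r,\qquad \log K^+\le n\log(2b)=O(n\log\lambda).\quad\square$$

**Corollary 3.** *If $\phi$ has degree $m$ and $\alpha_J\ne0$ whenever $|J|=m$, then*

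$$K^-K^+\ge2^{n-m+1},\qquad K^+\ge\left(\frac{n}{6(m-1+\log K^-)}\right)^{n/2}.$$

*Proof.* On a face with at least $m$ free variables, some term of degree $m$ survives. Hence $d(\phi)\le m-1$. The intersections in Lemma 2 cover all $2^n$ vertices, which gives the first bound. The second is (7). □

## 4. Multilinear functions of a given degree with few pieces

We now show that the dependence on $m$ in Theorem 1 has the correct order. The starting point is the address function of Boolean complexity (see Nisan and Szegedy, 1994), in which a few variables $y$ select one of many variables $x_i$. We add a function of $y$ that prevents any cell from containing more than two of the addresses in use.

Let $\chi_a$ denote the indicator function of a point $a$. Call $a$ an *apex* of a set $A\ni a$ if $\chi_a$ agrees on $A$ with an affine function. Equivalently, $a$ has coefficient zero in every affine dependence among the points of $A$.

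**Lemma 3.** *Let $f:V\to\mathbb R$, and let $a(1),\dots,a(\nu)$ be points of $V$, not necessarily distinct. Suppose that each lower cell of $f$ contains $a(i)$ for at most $t$ indices $i$, and that all these points are apexes of the cell. Then, for small $\varepsilon>0$, the function*

$$f(y)+\varepsilon\sum_{i=1}^\nu x_i\chi_{a(i)}(y) \tag{9}$$

*on $V\times\{0,1\}^\nu$ has at most $2^tK^-(f)$ lower pieces. The corresponding statement holds for upper cells and pieces.*

*Proof.* By Lemma 1(c) and (d), it suffices to show that $\sum_i x_i\chi_{a(i)}(y)$ has at most $2^t$ lower pieces on $A\times\{0,1\}^\nu$, for each lower cell $A$ of $f$. Note that every function of $\chi_{a(i)}(y)$ is affine on $A$.

Let $\ell_0(y)+\sum_i p_ix_i$ be such a piece. At a contact point, $x_i$ minimizes $(\chi_{a(i)}(y)-p_i)x_i$. If $p_i$ were not a value of $\chi_{a(i)}$ on $A$, then $x_i$ would be an affine function of $y$ on the contact set, which could not span. Thus $p_i\in\{0,1\}$ when $a(i)\in A$, and $p_i=0$ otherwise.

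This leaves at most $2^t$ choices for $p$. For each choice, $\ell_0$ agrees on a spanning subset of $A$ with the affine function $\sum_i\min\{0,\chi_{a(i)}-p_i\}$, and so is determined. For upper pieces, replace minimization by maximization. □

Write $|y|$ for the number of ones in $y$. Given $k\ge1$, choose a residue $\rho$ for which

$$S=\{y\in\{0,1\}^k:|y|\equiv\rho \pmod 4\}$$

has at least $2^{k-2}$ points. Fix an irrational $\theta\in(0,1/3)$, and define $f(y)=g(|y|)$, where

$$g(s)=\begin{cases}\theta&\text{if }s\equiv\rho\pmod4,\\-1&\text{if }s\equiv\rho\pm1\pmod4,\\3&\text{if }s\equiv\rho+2\pmod4.\end{cases} \tag{10}$$

**Lemma 4.** *Each lower cell of $f$ contains at most one point of $S$, each upper cell contains at most two, and these points are apexes. Moreover, $K^\pm(f)\le65k^32^k$.*

*Proof.* Suppose that distinct $a,a'\in S$ lie in a lower cell. Exchange their entries in one coordinate where they differ. The vector sum is preserved, while the sum of the values of $f$ falls from $2\theta$ to $-2$. This is impossible for two contact points of an affine minorant.

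Next, let $B$ be an upper cell with piece $u$ and slopes $q$, and let $a,a'\in B\cap S$ be distinct. If $a-a'$ had two equal nonzero entries, exchanging those two coordinates would raise the sum of the values from $2\theta$ to 6, which is impossible. Since $|a|\equiv|a'|\pmod4$, it follows that $a-a'=e_i-e_j$ for two unit vectors $e_i,e_j$.

Three binary vectors related pairwise in this way have the form $w+\sigma e_i$, $w+\sigma e_j$, $w+\sigma e_l$, where $w$ is binary and $\sigma=\pm1$. If all three belonged to $B\cap S$, then

$$3\theta=2u(w)+u\big(w+\sigma(e_i+e_j+e_l)\big)\ge-2+3,$$

contrary to $\theta<1/3$. Hence $|B\cap S|\le2$.

We turn to the apex property. The affine dependences of a cell have a rational basis, and each dependence $(c_y)$ satisfies $\sum_y c_yf(y)=0$. Since $\theta$ is irrational, the coefficients on the points of $S$ sum to zero. This settles cells containing one point of $S$.

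Suppose that $B\cap S=\{a,a'\}$ with $a-a'=e_i-e_j$. Then $q_i=q_j$. No third coordinate has this slope, since an exchange involving it would produce a third point of $B\cap S$. Every $y\in B$ minimizes $u$ among the binary vectors with $|y|$ ones. Hence, if $y_i\ne y_j$, then $y$ is one at all smaller slopes and zero at all larger slopes, so $y\in\{a,a'\}$. Applying a dependence to the function $y_i-y_j$ gives $c_a=c_{a'}$. Both coefficients are therefore zero.

It remains to count cells. We use only that $g$ attains its maximum $\gamma$ in every four consecutive integers. This also holds for $-g$, so it suffices to treat upper cells.

Let $u$ be an upper piece other than the constant $\gamma$, with cell $B$. Put $\Lambda=\{|y|:y\in B\}$, and let $s_1,s_2$ be its least and greatest members. The sequence $\mu(s)=\min_{|y|=s}u(y)$ is convex, because its increments are the sorted slopes. It is at most $\gamma$ on $\Lambda$, and is less than $\gamma$ somewhere on $\Lambda$, since $B$ spans. Hence $g(s)\le\mu(s)<\gamma$ for $s_1<s<s_2$, which gives $s_2-s_1\le4$.

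Since $B$ spans, some point of $B$ is zero in a coordinate of least slope. All its ones must also have least slope, so at least $s_1+1$ slopes are minimal. Likewise, at least $k-s_2+1$ slopes are maximal. At most two slopes lie strictly between these extremes. The ordering of the slopes, including ties, can thus be chosen in at most $2^k\big(1+k+3\binom k2\big)\le2k^22^k$ ways. There are at most $16(k+1)\le32k$ choices for $\Lambda$. The ordering and $\Lambda$ determine $B$, giving at most $64k^32^k+1$ cells in all. □

**Theorem 3.** *The bounds (3) hold for all $2\le m\le n$. In particular, $\log\kappa(n,m)=\Theta(n/2^m+\log n)$, with absolute constants.*

*Proof.* The lower bound follows from Theorem 1 and $K\ge2\sqrt{K^-K^+}$.

For the upper bound, take $k=\min\{m-1,\lceil\log n\rceil\}$ and $\nu=n-k\ge1$. Distribute $a(1),\dots,a(\nu)$ as evenly as possible over $S$. Each point is used at most

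$$t=\lceil4n/2^k\rceil\le8n/2^m+4$$

times. Let $\phi$ be the multilinear polynomial that equals (9) at binary points. Its degree is $k+1\le m$. It contains each term $x_iy_1\cdots y_k$, and so is fully nonlinear. Lemmas 3 and 4 give

$$K(\phi)\le65k^32^k(2^t+4^t).$$

Since $2^k\le2n$, this proves (3). □

## 5. Combinatorial multilinear functions with modified coefficients

The functions of Section 4 omit most of the possible terms when $m$ is fixed. We now keep every term of $\phi^m$. The idea is to add copies of $\phi^m$ on nested blocks with alternating signs. For either envelope, every second level then prevents the block sums from spreading further within a cell.

Let $L=\lceil\log n\rceil$. For $0\le h\le L$, the *blocks of height $h$* are the nonempty sets $N\cap\{j2^h+1,\dots,(j+1)2^h\}$, for $j\ge0$. A block $I$ of positive height either coincides with a block of height $h-1$, or is *split* into two such blocks $I'$ and $I''$. Put $s_I(x)=\sum_{i\in I}x_i$ and $W=2\binom nm+1$, and define

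$$\psi(x)=\sum_{h=1}^L(-1)^{h-1}W^{L-h}\sum_{I\text{ of height }h}\phi^m(x_I). \tag{11}$$

At binary points, $\phi^m(x_I)=\binom{s_I(x)}m$, which is zero if $|I|<m$. Each product of $m$ variables receives a nonempty alternating sum of distinct powers of $W$. Thus $\psi$ has exactly the terms of $\phi^m$, with nonzero integer coefficients of $O(m\log^2n)$ bits.

Fix a lower or upper cell $A$ of $\psi$. For each split block, let

$$T_I=\{(s_{I'}(x),s_{I''}(x)):x\in A\}.$$

Call a height *descending* if it is odd and $A$ is a lower cell, or if it is even and $A$ is an upper cell. The other positive heights are *ascending*.

**Lemma 5.**

(a) *The sets $T_I$ determine $A$.*

(b) *Let $(a,b),(a',b')\in T_I$ satisfy $\max\{a,a'\}+\max\{b,b'\}\ge m$. Then $(a-a')(b-b')$ is nonpositive if the height of $I$ is descending, and nonnegative if it is ascending.*

*Proof.* Part (a) uses the exchange principle of dynamic programming on a tree. Suppose that $x,y\in A$ and $s_I(x)=s_I(y)$. Exchanging their coordinates in $I$ preserves both $x+y$ and $\psi(x)+\psi(y)$. Both new points therefore belong to $A$.

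Let $z$ be a binary vector with $(s_{I'}(z),s_{I''}(z))\in T_I$ for every split block. We show by induction on height that, for each block, some point of $A$ agrees with $z$ on that block. At height zero this holds because $A$ spans. For a split block $I$, take a point of $A$ with the same pair of sums as $z$. By induction and two exchanges, we can make it agree with $z$ on $I'$ and then on $I''$. Taking $I=N$ gives $z\in A$, which proves (a).

For (b), assume that $a\ne a'$ and $b\ne b'$, and let $x,y\in A$ realize the two pairs. Exchange their coordinates in $I''$ to obtain $\tilde x,\tilde y$. The number

$$D=\psi(x)+\psi(y)-\psi(\tilde x)-\psi(\tilde y)$$

is nonpositive for a lower cell and nonnegative for an upper cell. Only $I$, of height $h$, and the higher blocks containing it contribute to $D$. The contribution of $I$ is $(-1)^{h-1}W^{L-h}$ times

$$\binom{a+b}m+\binom{a'+b'}m-\binom{a+b'}m-\binom{a'+b}m=\sigma\sum_{i,j}\binom{i+j}{m-2}.$$

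Here $\sigma$ is the sign of $(a-a')(b-b')$, and the sum runs over $\min\{a,a'\}\le i<\max\{a,a'\}$ and $\min\{b,b'\}\le j<\max\{b,b'\}$. By hypothesis, its last term is at least one. The higher blocks contribute at most

$$2\binom nm\sum_{h'=h+1}^L W^{L-h'}=W^{L-h}-1$$

in absolute value. Hence $D$ has sign $(-1)^{h-1}\sigma$, which proves (b). □

A *staircase* in a rectangle of integer points is a shortest path of unit steps joining two opposite corners. These paths describe the familiar staircase triangulations of a product of two simplices, used for envelopes by He and Tawarmalani (2022). If the sides have lengths $w',w''\ge1$, each of the two directions has $\binom{w'+w''}{w'}\le2^{w'+w''-1}$ staircases, with $w'+w''+1$ points each. Any set whose pairs all satisfy $(a-a')(b-b')\ge0$, or all satisfy the reverse inequality, lies on a staircase of the corresponding direction.

**Theorem 4.** *For $2\le m\le n$, the function (11) satisfies $K^\pm(\psi)\le2^{28mn}$. When $m=2$,*

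$$K^-(\psi)\le4^{n+O(\sqrt n)},\qquad K^+(\psi)\le8^{n+O(\sqrt n)}. \tag{12}$$

*Consequently, for fixed $m$, the minimum of $K$ over functions having exactly the terms of $\phi^m$ is $2^{\Theta(n)}$.*

*Proof.* For a cell $A$, let $R_I$ be the smallest integer interval containing $s_I(A)$, and let $w_I$ be its length. Since $A$ spans, $w_I\ge1$. For a split block we always have $w_I\le w_{I'}+w_{I''}$. At a descending height,

$$w_I\le\max\{w_{I'},w_{I''},m-1\}. \tag{13}$$

Indeed, two points of $T_I$ either both have coordinate sum below $m$, or have coordinate differences of opposite weak signs by Lemma 5(b). Every second height is descending, so a block of height $h$ has $w_I\le(m-1)2^{\lceil h/2\rceil}$.

We count the choices of the sets $T_I$ in order of increasing height. When a split block of height $h$ is reached, the rectangle $R_{I'}\times R_{I''}$ is known, and its sides are at most $m2^{h/2}$. The points of $T_I$ with $a+b\ge m$ lie on one staircase, and so can be chosen in at most $4^{w_{I'}+w_{I''}}$ ways. The rectangle has at most $\min\{m^2,4^h\}$ points with $a+b<m$, and we allow any subset of these. There are at most $n2^{1-h}$ split blocks of height $h$. Lemma 5(a) therefore gives

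$$\log K^\pm(\psi)\le\sum_{h\ge1}n2^{1-h}\big(4m2^{h/2}+\min\{m^2,4^h\}\big)\le20mn+8mn.$$

For $m=2$, the hypothesis of Lemma 5(b) holds whenever $a\ne a'$ and $b\ne b'$. Thus all of $T_I$ lies on a staircase, and we can avoid counting subsets. Start with $\hat R_I=\{0,1\}$ at height zero. For each split block in turn, choose a staircase $\hat T_I\supseteq T_I$ of the prescribed direction in $\hat R_{I'}\times\hat R_{I''}$. Let $\hat R_I$ be the interval of its coordinate sums.

These staircases already determine $A$. To see this, let $U\supseteq A$ consist of the binary vectors whose pairs of block sums lie on all the chosen staircases. Each step of a staircase enters a new row or column. Hence every function on it is a function of the first coordinate plus a function of the second. By induction on height, every function of $s_I$ agrees on $U$ with an affine function. The same is then true of $\psi$. Since $A$ spans, this affine function is its piece.

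The length of $\hat R_I$ is at most the larger side length at a descending height, and is the sum of the side lengths at an ascending height. It is thus at most $\omega_h=2^{\lfloor h/2\rfloor}$ for lower cells, and at most $\omega_h=2^{\lceil h/2\rceil}$ for upper cells. There are $n-1$ split blocks, so the logarithm of the number of choices is at most

$$\sum_{h=0}^{L-1}\lceil n/2^h\rceil\,\omega_h-(n-1).$$

The series $\sum_{h\ge0}\omega_h2^{-h}$ equals 3 and 4 in the two cases, and $\sum_{h<L}\omega_h=O(\sqrt n)$. This proves (12). The last assertion follows from Corollary 3. □

**Example 1.** Take $n=8$ and $m=2$. For lower cells, the three heights offer $2^4$, $2^2$ and 6 choices of staircases, so $K^-(\psi)\le384$. For upper cells, height one again offers $2^4$ choices. Each block of height two has four staircases giving an interval of length two, and two giving an interval of length one. Hence

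$$K^+(\psi)\le16\,(16\cdot6+16\cdot3+4\cdot2)=2432.$$

The same 28 products with unit coefficients have $8+40320$ pieces by (2).

**Remark 1.** Mixed signs are needed for (12). If all bilinear coefficients are positive, the concave envelope is $\sum_{i<j}\alpha_{ij}\min\{x_i,x_j\}$ (see Crama, 1993), which has $n!$ pieces whatever their magnitudes.

## 6. Conclusions and the case of GUB constraints

For fixed degree, changing the coefficients can reduce the total in (2) from factorial to exponential, and no fully nonlinear function has a subexponential total. If all terms of $\phi^m$ are kept and the convex envelope is to remain of polynomial length, Corollary 3 shows that the concave envelope must have $n^{\Omega(n)}$ pieces.

Sherali also treats binary points subject to disjoint GUB constraints. Theorem 1 does not extend to that setting, even in degree three.

**Example 2.** Let $V$ consist of the binary vectors $(y,y')$ with $\sum_{a=1}^sy_a\le1$ and $\sum_{b=1}^sy'_b\le1$. On $V\times\{0,1\}^{s^2}$, consider

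$$\Big(\sum_a a\,y_a\Big)\Big(\sum_b b\,y'_b\Big)+\varepsilon\sum_{a,b}x_{ab}\,y_ay'_b.$$

Identify $V$ with $\{0,\dots,s\}^2$, so that the first term is $ab$. Exchanging one coordinate between two points shows that each cell of this term lies on a staircase, of one direction for lower cells and of the other for upper cells. A cell spans a space of dimension $2s$, so it contains all $2s+1$ points of the staircase, and each is an apex. For small $\varepsilon$, Lemma 3 gives $K^\pm\le\binom{2s}s2^{2s+1}\le16^s$. This fully nonlinear cubic function of $n=s^2+2s$ variables thus has at most $16^{\sqrt n}$ pieces in each envelope.

Several questions remain over the hypercube. We have not determined the best constant between 2 and 16 in the exponents of (3). We do not know whether a bound like (8) holds for all fully nonlinear functions of each fixed degree. Finally, the coefficients in (11) vary widely in magnitude, and we do not know whether $2^{O(n)}$ pieces can be achieved when every term of $\phi^m$ has coefficient $+1$ or $-1$.
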